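# Level-Value Estimation on Level Sets That Are Dense in Convex Bodies: Sharp Thresholds for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many function values are needed to implement a level-set method for global optimization in $\mathbb R^n$. The objective may be discontinuous and its level sets may be disconnected. We assume that it has no plateau, and that each level set fills at least a fraction $1/R$ of an unknown cuboid, ellipsoid or convex body. We propose two stochastic algorithms, prove their convergence, and prove lower bounds for all randomized algorithms. For reaching a level set of relative volume $e^{-n^2}$, with $200\le R\le e^{n/2}$, the results are as follows. For cuboids the optimal cost is $\exp(\Theta(\ln R\,\ln(2+n/\ln R)))$. For ellipsoids it is $(1+\Theta(R^2\ln R/n))^{n/2}$, up to factors polynomial in $n$ and $R$. For arbitrary convex bodies it is subexponential if and only if $R=o(\sqrt n/\ln n)$, and it is at most $\exp(O(n^{2/3}\ln n))$ for bounded $R$. The second algorithm also estimates the variance function of the level-value estimation method at all levels at once.

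**Keywords:** Global Optimization; Level-Value Estimation; Integral Level-Set Method; Oracle Complexity; Curse of Dimensionality.

## 1 Introduction

We are concerned with the problem

$$c^*=\operatorname*{ess\,inf}_{x\in D}f(x),\tag{1.1}$$

where $D\subset\mathbb R^n$ is a convex body, $n\ge2$, and $f$ is known only through its values. Our notation is as follows.

- $\nu$: Lebesgue measure. $P_A$, $E_A$: the uniform distribution on $A$ and its expectation.
- $H_c=\{x\in D:f(x)\le c\}$, and $F(c)=\nu(H_c)/\nu(D)$.
- $B^n$: the Euclidean unit ball, with volume $\omega_n$.
- $C$: a positive universal constant, which may change from line to line.

Two assumptions hold in the whole paper.

1) We can test membership in $D$ and draw uniform points from $D$.

2) $f$ is Borel, is bounded below, and has no plateau: $\nu\{f=c\}=0$ for every $c$.

We call $x\in D$ *$\varepsilon$-optimal* if $F(f(x))\le\varepsilon$. When $f$ is $L$-Lipschitz, shrinking $D$ towards a minimizer shows that such a point satisfies $f(x)-c^*\le L\operatorname{diam}(D)\,\varepsilon^{1/n}$.

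The integral level-set method of Chew and Zheng [1], and the related method of Phu and Hoffmann [2], solve (1.1) by integrating over decreasing level sets. Peng, Wu and Zheng [3] characterize $c^*$ as the largest root of the variance function $v$, and apply Newton's method with $v'=2m$, where

$$m(c)=\int_{H_c}(c-f)\,d\nu,\qquad v(c)=\int_{H_c}(c-f)^2\,d\nu.\tag{1.2}$$

With exact samples from the level sets, $O(\ln(1/\varepsilon))$ levels are enough, as in pure adaptive search [4]. The difficulty is to obtain the samples. A part of $H_c$ that is too small to be seen at one level may be all that remains at a later level. It is pointed out in [3] that convergence of the Monte-Carlo versions of [1, 2] was unproved. The analysis in [3] uses a sample size that is exponential in $n$ and unbounded as $c\downarrow c^*$. That paper closes by suggesting several kernels, or a full covariance matrix.

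We ask what the level sets cost to follow when a good sampling density merely *exists* at each level. Suppose a density $g$ has importance weights $1/(\nu(H_c)g)\le R$ on $H_c$. Then the set $\{g\ge1/(R\nu(H_c))\}$ contains $H_c$ and has volume at most $R\nu(H_c)$. It is an ellipsoid if $g$ is normal, and it is convex if $g$ is quasi-concave. This suggests the following definition.

**Definition 1.1** Let $\mathcal K$ be the family of axis-parallel cuboids (box), of ellipsoids (ell), or of all convex bodies (conv). The function $f$ has *$\mathcal K$-ratio at most $R$* if, whenever $\nu(H_c)>0$, some $K\in\mathcal K$ satisfies

$$\nu(H_c\setminus K)=0,\qquad \nu(K)\le R\,\nu(H_c).$$

Let $\mathrm{comp}_{\mathcal K}(n,R,\varepsilon)$ be the least $q$ with the following property. For every $D$, some randomized algorithm with at most $q$ evaluations returns an $\varepsilon$-optimal point of each such $f$ with probability at least $1/2$.

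The algorithm knows $R$ but not the bodies $K$. For example, raise a convex function arbitrarily on a set that takes up at most 99% of each of its level sets. The result has conv-ratio at most 100. Also, a $C^2$ function with a unique, interior, nondegenerate global minimizer has finite ratios, however many local minima it has.

**Theorem 1.2** Let $\varepsilon=e^{-n^2}$ and $200\le R=R(n)\le e^{n/2}$. Then, as $n\to\infty$:

1) $\ln\mathrm{comp}_{\rm box}=\Theta\big(\ln R\,\ln(2+n/\ln R)\big)$.

2) $\mathrm{comp}_{\rm ell}=(1+\Theta(R^2\ln R/n))^{n/2}$, up to a factor $(nR)^{\pm C}$. It is polynomial in $n$ if and only if $R^2\ln R=O(\ln n)$. It is $e^{o(n)}$ if and only if $R=o(\sqrt{n/\ln n})$.

3) $\mathrm{comp}_{\rm conv}=e^{o(n)}$ if and only if $R=o(\sqrt n/\ln n)$. For bounded $R$ it is at most $\exp(O(n^{2/3}\ln n))$. For $R\le e^{\sqrt n}$,
$$\mathrm{comp}_{\rm conv}^{1/n}=\Theta\big(1+R\ln R/\sqrt n\big).$$

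Bounds for other values of $\varepsilon$ are in Theorems 3.2, 5.2 and 6.2.

The closest complexity results assume more about the level sets. Random walks take polynomial time for quasi-convex functions [5], and for functions uniformly close to a convex one [6]. Nonconvex sets can be sampled in polynomial time if they are star-shaped with a large core [7]. They can also be sampled from a warm start under a Poincaré inequality and a volume growth condition [8]. The last two hypotheses force connectedness, whereas our level sets may have any number of separated components.

The ingredients of our algorithms are known. Cuboids around the accepted points appear in [1], enlarged covariance ellipsoids in nested sampling [9], and Metropolis steps between quantile levels in subset simulation [10]. Coverage bounds for a nested sampler are studied in [11]. Our contribution is to find the enlargement and the step size that recover unseen components, and to prove the corresponding lower bounds.

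Section 2 studies the moments of a dense subset of a convex body. Section 3 gives the enlarged-region algorithm and its convergence. Section 4 analyses sampling by a moving normal kernel, and Section 5 gives the algorithm based on it. Section 6 contains the hard examples and the proof of Theorem 1.2. Section 7 discusses what remains open.

## 2 The mean and the covariance of a dense subset

A convex body $K$ is *isotropic* if $P_K$ has mean $0$ and covariance $I$. Every convex body has an isotropic affine image. We use five known results, of which the first four concern an isotropic $K$.

**(G1)** [12] $K\subset(n+1)B^n$.

**(G2)** (The slicing theorem [13], with [14].) Every $k$-dimensional marginal of $P_K$ has density at most $C^k$. In particular, $\nu(K)\ge C^{-n}$.

**(G3)** (The Kannan–Lovász–Simonovits inequality, see [15].) $\operatorname{Var}_K g\le C\,E_K|\nabla g|^2$ for locally Lipschitz $g$. Hence, by [16], $P_K(|g-E_Kg|\ge t)\le3e^{-t/C}$ for 1-Lipschitz $g$.

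**(G4)** ([17, Theorem 1.5], with (G3).) $E\|Z\|_K\le C\sqrt{\ln n}$, where $Z$ is standard normal and $\|\cdot\|_K$ is the gauge of $K$.

**(G5)** [18] For every origin-symmetric convex body $L$ there is a centered ellipsoid $\mathcal E$ such that $\mathcal N(L,t\mathcal E)$ and $\mathcal N(\mathcal E,tL)$ are at most $e^{Cn/t}$ for all $t\ge1$. Here $\mathcal N(U,V)$ is the least number of translates of $V$ that cover $U$.

In this section $R\ge2$, and $A$ is a Borel subset of a convex body $K$ with $\nu(K)\le R\nu(A)$. Thus $P_A\le RP_K$. Let $\mu$ and $\Gamma$ be the mean and covariance of $P_A$, and put $|z|_\Gamma=|\Gamma^{-1/2}z|$.

**Lemma 2.1** If $K$ is isotropic, the eigenvalues $\gamma_1\le\dots\le\gamma_n$ of $\Gamma$ satisfy

$$\gamma_1\ge\frac1{CR^2},\qquad\gamma_2\ge\frac1{CR},\qquad\gamma_n\le C\ln^2R,\qquad\operatorname{tr}\Gamma\le2n+C\ln^2R.$$

**Proof:** Take coordinates in which $\Gamma$ is diagonal. By Chebyshev's inequality, the event $\{|x_i-\mu_i|\le2\sqrt{\gamma_i},\ i=1,2\}$ has $P_A$-probability at least $1/2$. So (G2), with $k=1$ and $k=2$, gives $1\le CR\sqrt{\gamma_1}$ and $1\le CR\sqrt{\gamma_1\gamma_2}\le CR\gamma_2$.

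For 1-Lipschitz $g$, (G3) gives $P_A(|g-E_Kg|\ge t)\le\min\{1,3Re^{-t/C}\}$. Hence $E_A(g-E_Kg)^2\le C\ln^2R$. Apply this to $g=x_n$ and to $g=|x|$. ∎

The next three statements are affine invariant, so in their proofs we take $K$ isotropic.

**Lemma 2.2** If $S,S'\subset K$ have $P_K$-measure at least $a>0$, then some $x\in S$ and $y\in S'$ satisfy $|x-y|_\Gamma\le CR\ln(2/a)$.

**Proof:** Apply (G3) to $g=\operatorname{dist}(\cdot,S)$. Since $g$ vanishes on $S$, we have $E_Kg\le C\ln(3/a)$. Also $g<E_Kg+C\ln(4/a)$ at some point of $S'$. Finally $|z|_\Gamma\le CR|z|$ by Lemma 2.1. ∎

**Lemma 2.3** Let $0<\delta'<1$. Let $\hat\mu$ and $\Sigma$ be the empirical mean and covariance of at least $Cn^8R^4\ln(n/\delta')$ independent points from $P_A$. With probability at least $1-\delta'$,

$$|\hat\mu-\mu|_\Gamma\le n^{-1/2},\qquad(1-1/n)\Gamma\preceq\Sigma\preceq(1+1/n)\Gamma.\tag{2.1}$$

**Proof:** By (G1) and Lemma 2.1, the vector $Y=\Gamma^{-1/2}(X-\mu)$ satisfies $|Y|\le CnR$. By Hoeffding's inequality, with the stated probability, the sample averages of all $Y_i$ and $Y_iY_j$ are within $1/(2n^2)$ of their expectations. This implies (2.1). ∎

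The moments of $A$ locate most of $K$, including parts that $A$ does not meet. Put $\mathcal E_\varrho=\{x:|x-\mu|_\Gamma\le\varrho\}$.

**Theorem 2.4** There is a universal $C_1$ such that $P_K(K\setminus\mathcal E_\varrho)\le1/(10R)$ in both of the following cases.

1) $K$ is an ellipsoid and $\varrho^2=n+C_1R^2\ln R$. Then also $\nu(\mathcal E_\varrho)\le(\varrho^2/n)^{n/2}\nu(K)$.

2) $K$ is any convex body and $\varrho=\sqrt{2n}+C_1R\ln R$. Then also
$$\nu(\mathcal E_\varrho)\le\big[C(1+\ln R/\sqrt n)(1+R\ln R/\sqrt n)\big]^n\nu(K).$$

**Proof:** In both cases we use

$$\nu(\mathcal E_\varrho)=\omega_n\varrho^n\sqrt{\det\Gamma}\le\omega_n\varrho^n(\operatorname{tr}\Gamma/n)^{n/2}.\tag{2.2}$$

1) Here $K=\sqrt{n+2}\,B^n$. Thus $\operatorname{tr}\Gamma\le n+2$, and (2.2) gives the volume bound.

Take $\Gamma$ diagonal. The one-dimensional marginals of $P_K$ have density proportional to $(1-t^2/(n+2))^{(n-1)/2}$. Their tails are therefore at most $Ce^{-t^2/C}$, and so $|\mu|^2\le C\ln R$.

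Put $w_i=E_Ax_i^2-1=\gamma_i+\mu_i^2-1$. By the Cauchy–Schwarz inequality and (G3),

$$|w|^2=E_A\sum_iw_i(x_i^2-1)\le\Big(R\operatorname{Var}_K\sum_iw_ix_i^2\Big)^{1/2}\le C\sqrt R\,|w|.$$

Hence $\sum_i(1-\gamma_i)^2\le2|w|^2+2|\mu|^4\le CR$.

Next, $E_A(n+2-|x|^2)\le R\,E_K(n+2-|x|^2)=2R$. Since $\gamma_1\le2$, this gives $\sum_{i\ge2}(1-\gamma_i)\le2R+|\mu|^2$.

For $i\ge2$ put $a_i=\gamma_i^{-1}-1=(1-\gamma_i)+(1-\gamma_i)^2/\gamma_i$. Using $\gamma_i\ge1/(CR)$, we get

$$|a_i|\le CR,\qquad\sum_{i\ge2}a_i\le CR^2,\qquad\sum_{i\ge2}a_i^2\le CR^3.$$

On $K$ we have

$$|x-\mu|_\Gamma^2\le\frac{(x_1-\mu_1)^2}{\gamma_1}+n+2+p(x),\qquad p(x)=|\mu|^2-2\langle\mu,x\rangle+\sum_{i\ge2}a_i(x_i-\mu_i)^2.$$

By the tail bound and Lemma 2.1, the first term is at most $CR^2\ln R$ outside a set of $P_K$-measure $1/(20R)$. The bounds on $a_i$ give $E_Kp\le CR^2$ and $E_K|\nabla p|^2\le CR^3$. By (G3) and Chebyshev's inequality, $p\le CR^2$ outside a set of measure $1/(20R)$. This proves 1).

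2) By Markov's inequality, $S=A\cap\mathcal E_{\sqrt{2n}}$ has $P_K(S)\ge1/(2R)$. Its $|\cdot|_\Gamma$-distance from $K\setminus\mathcal E_\varrho$ is at least $C_1R\ln R$. For large $C_1$, Lemma 2.2 then forces $P_K(K\setminus\mathcal E_\varrho)<1/(10R)$. The volume bound follows from (2.2), Lemma 2.1, $\omega_n\le(C/\sqrt n)^n$ and $\nu(K)\ge C^{-n}$. ∎

## 3 Algorithm ER and convergence

Fix $R\ge2$ and $\varepsilon,\delta\in(0,1/2]$. Put

$$J=\lceil3\ln(1/\varepsilon)\rceil,\qquad N'=\lceil Cn^8R^4\ln(nJ/\delta)\rceil,\qquad N=2N'+1,$$

with $C$ large. From $N'$ points we build a sampling region $\Omega$ by one of two rules.

**Cuboid rule** ($\mathcal K=$ box). Rescale the coordinates so that the smallest cuboid containing the points is $[0,1]^n$. Let $d_i(x)=\operatorname{dist}(x_i,[0,1])$, and let $\kappa(x)$ be the number of $i$ with $d_i(x)>0$. With $\ell=\ln(4R)$, set

$$\Omega=\Big\{x:\ \kappa(x)\le5\ell,\ \prod_i(1+d_i(x))\le4R\Big\}.$$

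**Ellipsoid rule** ($\mathcal K=$ ell or conv). Take $\varrho$ from the corresponding case of Theorem 2.4, with $2R$ in place of $R$. With the empirical moments $\hat\mu,\Sigma$ of the points, set

$$\Omega=\{x:|x-\hat\mu|_\Sigma\le(1+1/n)^2\varrho\}.$$

**Lemma 3.1** Let $A\subset K\in\mathcal K$ with $\nu(K)\le2R\nu(A)$. Apply the rule to $N'$ independent points from $P_A$. With probability at least $1-\delta/(3J)$,

$$\nu(K\setminus\Omega)\le\frac{\nu(K)}{10R},\qquad\nu(\Omega)\le M_{\mathcal K}\,\nu(K),$$

where

$$M_{\rm box}=\exp\big(C\ln R\,\ln(2+n/\ln R)\big),\qquad M_{\rm ell}=13\,(1+CR^2\ln R/n)^{n/2},$$

$$M_{\rm conv}=\big[C(1+\ln R/\sqrt n)(1+R\ln R/\sqrt n)\big]^n.$$

**Proof:** For the ellipsoid rule, assume (2.1). Since $\varrho\ge\sqrt n$ and $(1-1/n)^{-1/2}\le1+1/n$, we have $\mathcal E_\varrho\subset\Omega$. Also $\nu(\Omega)\le(1+1/n)^{5n/2}\nu(\mathcal E_\varrho)\le13\nu(\mathcal E_\varrho)$. Now apply Theorem 2.4.

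For the cuboid rule, with probability at least $1-2ne^{-N'/(4n)}$, each face of the sample cuboid cuts off $P_A$-mass at most $1/(4n)$. Then, after rescaling, $[0,1]^n\subset K$ and $\nu(K)\le4R$. So the side lengths $l_i\ge1$ of $K$ satisfy $\sum\ln l_i\le\ell$.

On $K$ we have $1+d_i\le l_i$, so the product condition holds. Under $P_K$ the events $\{d_i>0\}$ are independent, with probabilities $1-1/l_i\le\ln l_i$. Hence $E_K2^\kappa\le e^\ell$, and

$$P_K(\kappa>5\ell)\le e^\ell2^{-5\ell}\le e^{-2\ell}\le1/(10R).$$

For $0<a\le1$, the indicator of $\Omega$ is at most $e^{2\ell}a^{\kappa-5\ell}\prod_i(1+d_i)^{-2}$. Integration gives $\nu(\Omega)\le e^{2\ell}a^{-5\ell}(1+2a)^n$. With $a=\min\{1,\ell/n\}$, this is at most $e^{4\ell}\max\{1,n/\ell\}^{5\ell}\le M_{\rm box}$. ∎

**Algorithm 3.1: ER (enlarged regions)**

**Step 1.** Put $c_0=+\infty$, $\Omega_0=D$ and $k=0$.

**Step 2.** Draw uniform points from $\Omega_k$ until $N$ of them lie in $H_{c_k}$. Declare failure if $\lceil4M_{\mathcal K}RN\rceil$ draws are not enough.

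**Step 3.** Let $c_{k+1}$ be the median of their $N$ values. Call the $N'$ points with smaller values *elite*. Apply the rule to the elite points to get $\Omega_{k+1}$.

**Step 4.** Increase $k$ by one. If $k<J$, go to Step 2. Otherwise return the point with value $c_J$.

We use two standard facts about $N$ independent uniform points of a set $U\subset D$. First, by assumption 2), given the median $c'$, the elite points are independent and uniform on $U\cap H_{c'}$. Second, the empirical distribution function $\hat G$ of the values satisfies the Dvoretzky–Kiefer–Wolfowitz inequality

$$\Pr\Big\{\sup_c|\hat G(c)-P_U(H_c)|>\xi\Big\}\le2e^{-2N\xi^2}.\tag{3.1}$$

Outside this event, $|P_U(H_{c'})-1/2|\le2\xi$, provided $N\ge1/\xi$.

**Theorem 3.2** Suppose $f$ has $\mathcal K$-ratio at most $R$. With probability at least $1-\delta$, Algorithm ER returns an $\varepsilon$-optimal point. It uses at most $Cn^8R^5M_{\mathcal K}\,J\ln(nJ/\delta)$ evaluations.

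**Proof:** Write $H_k=H_{c_k}$. We maintain the two conditions

$$\nu(H_k\setminus\Omega_k)\le0.1\,\nu(H_k),\qquad\nu(\Omega_k)\le M_{\mathcal K}R\,\nu(H_k).\tag{3.2}$$

They hold for $k=0$. Assume them for $k$.

A draw is accepted with probability at least $0.9/(M_{\mathcal K}R)$. By Chernoff's bound, Step 2 fails with probability at most $e^{-N/2}\le\delta/(3J)$.

The accepted points are uniform on $U=\Omega_k\cap H_k$. By (3.1), except with probability $\delta/(3J)$, the set $A=U\cap H_{k+1}$ has $0.4\le P_U(A)\le0.6$. Then

$$\nu(H_{k+1})\le0.7\,\nu(H_k),\qquad\nu(A)\ge0.36\,\nu(H_k)\ge\tfrac12\nu(H_{k+1}).$$

Let $K$ be the body of Definition 1.1 for $H_{k+1}$. Up to a null set $A\subset K$, and $\nu(K)\le2R\nu(A)$. Lemma 3.1, applied conditionally on $c_{k+1}$, gives (3.2) for $k+1$, except with probability $\delta/(3J)$.

So with probability at least $1-\delta$ we reach $F(c_J)\le0.7^J\le\varepsilon$. The cost bound follows from the limit in Step 2. ∎

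**Remark 3.1.** The region $\Omega_k$ may miss a tenth of the level set, and even the global minimizer. These losses do not accumulate, because each new region covers most of $K$ and not only most of $A$.

## 4 Kernel sampling and its mixing time

Since $M_{\rm conv}$ is exponential even for bounded $R$, general convex bodies need another sampler. We first bound the volume of a neighbourhood of $K$. The use of projections to bound covering numbers follows [19], and the last step is the convolution argument of [20].

**Lemma 4.1** If $K$ is isotropic and $\rho>0$, then $\nu(K+\rho\sqrt nB^n)\le\exp(C\rho^{2/9}n)\,\nu(K)$.

**Proof:** Apply (G5) to $L=K-K$, and let $a_1\le\dots\le a_n$ be the semi-axes of $\mathcal E$. Let $V_k$ be the span of the first $k$ axes. By (G2), the projection of $L$ on $V_k$ has volume at least $C^{-k}$. Projecting a covering of $L$ with $t=n/k$ gives $C^{-k}\le e^{Ck}(n/k)^k\omega_ka_1\cdots a_k$. Hence

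$$a_1\cdots a_k\ge\big(k^{3/2}/(Cn)\big)^k.$$

Given $u>0$, let $k$ be the number of $i$ with $a_i<2u\sqrt n$. The section of $u\sqrt nB^n$ by $V_k^\perp$ lies in $\frac12\mathcal E$. By the usual packing argument, its section by $V_k$ is covered by at most $\prod_{i\le k}(6u\sqrt n/a_i)$ translates of $\frac12\mathcal E$. Therefore

$$\mathcal N(u\sqrt nB^n,\mathcal E)\le\big(Cu(n/k)^{3/2}\big)^k\le\exp(Cu^{2/3}n),$$

where the middle term is read as 1 if $k=0$.

Let $\rho\le1$, and take $t=\rho^{-2/9}$ and $u=\rho^{1/3}$. Combine the last bound with $\mathcal N(\mathcal E,tL)\le e^{Cn/t}$ and rescale by $\rho^{2/3}$. This gives $\mathcal N(\rho\sqrt nB^n,t^{-2}L)\le e^{Cn/t}$.

It remains to bound the volume of $K+t^{-2}L=(1+t^{-2})K-t^{-2}K$. On this set, the convolution of the indicators of $(1+t^{-2}+t^{-1})K$ and $-(t^{-2}+t^{-1})K$ is at least $t^{-n}\nu(K)$. Integrating it, we get

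$$\nu(K+t^{-2}L)\le(1+2/t)^n(1+1/t)^n\nu(K)\le e^{3n/t}\nu(K).$$

This proves the case $\rho\le1$. For $\rho>1$, use $K+\rho\sqrt nB^n\subset\rho(K+\sqrt nB^n)$. ∎

Let $A,K,\Gamma$ be as in Section 2, with $2\le R\le e^{\sqrt n}$. Let $\frac12\Gamma\preceq\Sigma\preceq2\Gamma$ and $\sigma>0$.

**Kernel step on $A$.** From $x\in A$, stay at $x$ with probability $1/2$. Otherwise draw $y$ from the normal distribution $N(x,\sigma^2\Sigma)$, and move to $y$ if $y\in A$.

Its transition operator $\mathsf P$ is reversible with respect to $P_A$ and has spectrum in $[0,1]$. For $0<s\le1/4$ and a large universal $C_2$, define

$$r=C_2R\ln(2R/s),\qquad b(\sigma)=C_2n\min\big\{\sigma\ln R\sqrt{\ln n},\ \sigma^{2/9}\big\},$$

$$\Phi=\frac{\exp(-2b(\sigma)-2r^2/\sigma^2)}{512R^2}.\tag{4.1}$$

We now bound the conductance of the step, ignoring small sets as in [21].

**Theorem 4.2** For every Borel $S\subset A$ with $P_A(S)\le1/2$,

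$$Q(S):=\int_S\mathsf P(x,A\setminus S)\,dP_A(x)\ge\Phi\,(P_A(S)-s).$$

**Proof:** By affine invariance, take $K$ isotropic. Write $b=b(\sigma)$ and $p_U(x)=\Pr\{x+\sigma\Sigma^{1/2}Z\in U\}$.

*(a) The kernel spreads $K$ only a little.* Let $G\sim N(0,\sigma^2\Sigma/2)$, with density $\varphi$. Its covariance is at most $\sigma^2\Gamma$. Adding an independent centered vector increases the mean of a convex function. So (G4) and Lemma 2.1 give

$$E\|G\|_K\le C\sigma\ln R\sqrt{\ln n},\qquad E|G|^2\le C\sigma^2n.$$

Let $V$ be either $(2E\|G\|_K)K$ or $(2E|G|^2)^{1/2}B^n$. By Markov's inequality and Lemma 4.1, the better choice satisfies

$$\Pr\{G\in V\}\ge\tfrac12,\qquad\nu(K+V)\le e^b\nu(K).$$

*(b) A large set is often hit from its own points.* For $U\subset A$, the function $1_U*\varphi$ has mass at least $\nu(U)/2$ on $K+V$. By the Cauchy–Schwarz inequality,

$$\int_Up_U\,d\nu=\int(1_U*\varphi)^2\,d\nu\ge\frac{\nu(U)^2}{4e^b\nu(K)}\ge\nu(U)\,\frac{P_A(U)}{4Re^b}.$$

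Put $S'=A\setminus S$, $\tau=e^{-b}/(16R)$ and $U=\{y\in S':p_{S'}(y)<\tau\}$. Since $p_U<\tau$ on $U$, the last display gives $P_A(U)\le1/4$. Hence $p_{S'}\ge\tau$ on a set of $P_A$-measure at least $1/4$.

*(c) The kernel jumps the gaps.* For any $x,y$, put $w=\sigma^{-1}\Sigma^{-1/2}(y-x)$. A change of measure and the Cauchy–Schwarz inequality give

$$p_{S'}(y)=E\big[1_{S'}(x+\sigma\Sigma^{1/2}Z)\,e^{\langle w,Z\rangle-|w|^2/2}\big]\le p_{S'}(x)^{1/2}e^{|w|^2/2}.$$

Thus $p_{S'}(x)\ge\tau^2e^{-2r^2/\sigma^2}=2\Phi$ whenever $|x-y|_\Gamma\le r$ for some $y$ with $p_{S'}(y)\ge\tau$. By (b) and Lemma 2.2 with $a=s/R$, the set $\{x\in A:p_{S'}(x)<2\Phi\}$ has $P_A$-measure less than $s$. Since $\mathsf P(x,S')=p_{S'}(x)/2$ for $x\in S$, the theorem follows. ∎

**Corollary 4.3** Suppose the initial law has density at most 3 with respect to $P_A$. After $T=\lceil(\Phi s)^{-2}\rceil$ kernel steps, the law is within $4s$ of $P_A$ in total variation.

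**Proof:** Let $g_0$ be the initial density, $g=\mathsf P^Tg_0$ and $S_t=\{g>t\}$. Then $0\le g\le3$. By Theorem 4.2 and reversibility, $P_A(S)(1-P_A(S))\le s+Q(S)/\Phi$ for every $S$. So the total variation distance is at most

$$\frac12\iint|g(x)-g(y)|\,dP_A\,dP_A=\int_0^3P_A(S_t)(1-P_A(S_t))\,dt\le3s+\frac1\Phi\int_0^3Q(S_t)\,dt.$$

The last integral equals $\frac12\iint|g(x)-g(y)|\,\mathsf P(x,dy)\,dP_A(x)$, which is at most $\frac12\big(2\langle g,(I-\mathsf P)g\rangle\big)^{1/2}$. By the spectral theorem,

$$\langle g,(I-\mathsf P)g\rangle\le\|g_0\|_2^2\max_{0\le\lambda\le1}(1-\lambda)\lambda^{2T}\le\frac3{2T}.$$

Hence the distance is at most $3s+1/(\Phi\sqrt T)\le4s$. ∎

## 5 Algorithm MK and convergence

Let $2\le R\le e^{\sqrt n}$ and $\varepsilon,\delta,\eta\in(0,1/2]$. Keep $J$ from Section 3, and now put

$$\xi=\frac\eta{20J},\qquad N'=\big\lceil C(n^8R^4+\xi^{-2})\ln(nJ/\delta)\big\rceil,\qquad N=2N'+1,\qquad s=\frac\delta{18J^2N}.$$

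Choose $\sigma$ to minimize $b(\sigma)+r^2/\sigma^2$, and take $T$ from Corollary 4.3.

To *refresh* a point at level $j\ge1$ means to apply $T$ kernel steps on $H_{c_j}$ with the matrix $\Sigma_j$. At level 0 it means to draw a new uniform point of $D$.

**Procedure Sample($k$).** Draw $x$ uniformly from $D$. For $j=0,\dots,k-1$ in turn, keep refreshing $x$ at level $j$ as long as $f(x)>c_{j+1}$. Declare failure if a level needs more than $\lceil3\ln(1/s)\rceil$ refreshments. Return $x$.

**Algorithm 5.1: MK (moving kernel)**

**Step 1.** Put $c_0=+\infty$ and $k=0$.

**Step 2.** Run Sample($k$) independently $N$ times. Let $\hat F_k$ be the empirical distribution function of the $N$ values.

**Step 3.** Let $c_{k+1}$ be their median, and let $\Sigma_{k+1}$ be the empirical covariance of the elite points.

**Step 4.** Increase $k$ by one. If $k<J$, go to Step 2.

**Step 5.** Return the point with value $c_J$. Return also the function $\hat F$ that equals $2^{-k}\hat F_k$ on $(c_{k+1},c_k]$ for $0\le k<J$, and equals 0 on $(-\infty,c_J]$.

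Every sample starts again from $D$. This prevents a point trapped in a small component from being copied through the population.

Call the history *good up to $k$* if two conditions hold for all $0\le j<k$:

- $|F(c_{j+1})/F(c_j)-1/2|\le2\xi$;
- $\Sigma_{j+1}$ lies between one half of and twice the covariance of the uniform law on $H_{c_{j+1}}$.

**Lemma 5.1** Suppose $f$ has conv-ratio at most $R$, and the history is good up to $k$. Then the outcome of Sample($k$) is within $9ks$, in total variation, of the uniform law $\pi_k$ on $H_{c_k}$.

**Proof:** Regard failure as an additional outcome. Suppose that $x$ enters level $j$ with the exact law $\pi_j$. Let $e_i$ be the distance of its exit law from $\pi_{j+1}$ when at most $i$ refreshments are allowed.

With probability $q=F(c_{j+1})/F(c_j)\in[1/3,2/3]$, the point exits at once and has law $\pi_{j+1}$. Otherwise its conditional law has density at most 3 with respect to $\pi_j$. By Corollary 4.3, one refreshment brings it within $4s$ of $\pi_j$.

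So $e_0\le2/3$ and $e_i\le\frac23(4s+e_{i-1})$. By induction $e_i\le8s+(2/3)^{i+1}$, which is at most $9s$ for $i=\lceil3\ln(1/s)\rceil$. Markov kernels do not increase total variation distance, so the errors of the $k$ levels add. ∎

By Fubini's theorem, the functions in (1.2) are

$$m(c)=\nu(D)\int_{-\infty}^cF(t)\,dt,\qquad v(c)=2\nu(D)\int_{-\infty}^c(c-t)F(t)\,dt.$$

Define $\hat m$ and $\hat v$ by putting $\hat F$ in place of $F$. The largest root of $\hat v$ is then $c_J$.

**Theorem 5.2** Suppose $f$ has conv-ratio at most $R$, where $2\le R\le e^{\sqrt n}$. Put $\Lambda=\ln(nRJ/(\eta\delta))$. Algorithm MK uses at most

$$\exp\Big(C\Lambda+C\min\Big\{\big(nR\Lambda\ln R\sqrt{\ln n}\big)^{2/3},\ n^{9/10}(R\Lambda)^{1/5}\Big\}\Big)\tag{5.1}$$

evaluations. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal point and, for all $c\ge c^*$,

$$|\hat m(c)-m(c)|\le\eta\,m(c)+\varepsilon\nu(D)(c-c^*),$$

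$$|\hat v(c)-v(c)|\le\eta\,v(c)+\varepsilon\nu(D)(c-c^*)^2.$$

**Proof:** Condition on a history that is good up to $k$. First suppose that Step 2 produces exact samples from $\pi_k$. By (3.1) and Lemma 2.3, except with probability $\delta/(2J)$, the history is good up to $k+1$ and

$$\sup_{c\le c_k}\big|\hat F_k(c)-F(c)/F(c_k)\big|\le\xi.\tag{5.2}$$

By Lemma 5.1, using the actual samples increases the exceptional probability by at most $9JNs=\delta/(2J)$. So with probability at least $1-\delta$, the history is good up to $J$ and (5.2) holds for all $k<J$. Assume this event.

We have $0<F(c_J)\le0.55^J\le\varepsilon$. Thus the output is $\varepsilon$-optimal, and $c_J\ge c^*$.

Let $c_{k+1}<c\le c_k$. Then $F(c)/F(c_k)\ge1/3$, so (5.2) is a relative error of at most $3\xi$. Also $2^kF(c_k)$ lies between $(1-4\xi)^k$ and $(1+4\xi)^k$. Therefore $|\ln(\hat F(c)/F(c))|\le5\xi J=\eta/4$.

It follows that $|\hat F-F|\le\eta F+\varepsilon$ everywhere, and both functions vanish below $c^*$. Integration gives the bounds for $\hat m$ and $\hat v$.

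The number of evaluations is at most $CJ^2NT\ln(1/s)$. By (4.1), this is at most $\exp(C\Lambda+4b(\sigma)+4r^2/\sigma^2)$, where $r\le CR\Lambda$. The two choices

$$\sigma^3=\frac{r^2}{n\ln R\sqrt{\ln n}}\qquad\text{and}\qquad\sigma^{20/9}=\frac{r^2}n$$

give the two terms of the minimum in (5.1). ∎

## 6 Hard examples and lower bounds

We hide a second well, in the classical manner of [22]. The new point is to place it as far away as the ratio permits, at all levels simultaneously.

**Lemma 6.1** Let $B$ be a convex body with 0 in its interior, and let $D=\varrho B$ with $\varrho\ge1$. Let $Y\subset D$ be a random convex body such that:

- $\nu(Y)=\nu(B)$;
- $B\cup Y$ lies in some $K\in\mathcal K$ with $\nu(K)\le\frac R2\nu(B)$;
- $\Pr\{x\in Y\}\le p$ for every $x$.

If $\varepsilon<\frac12\varrho^{-n}$, then $\mathrm{comp}_{\mathcal K}(n,R,\varepsilon)+1\ge1/(2p)$.

**Proof:** Let $z$ be the centroid of $Y$, and put

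$$f_Y(x)=\min\big\{\|x\|_B,\ \varrho+2n\varrho\,(\|x-z\|_{Y-z}-1)\big\}.$$

This function has no plateau, and it equals $\|x\|_B$ on $D\setminus Y$.

For $c\le\varrho$, the level set $Y_c$ of the second term is empty or a homothetic copy of $Y$ inside $Y$. For $c\ge0$ its scale is at least $1-1/(2n)$, so $\nu(Y_c)\ge\nu(B)/2$. We check the ratio in three ranges.

- For $1\le c\le\varrho$, we have $cB\subset H_c\subset cK$. Higher levels give the same set as $c=\varrho$.
- For $0\le c\le1$, we have $Y_c\subset H_c\subset K$.
- For $c<0$, we have $H_c=Y_c$, and we use the corresponding homothetic copy of $K$.

So $f_Y$ has $\mathcal K$-ratio at most $R$.

A point $x\notin Y$ has $F(f_Y(x))\ge F(0)\ge\frac12\varrho^{-n}>\varepsilon$. Hence a successful algorithm must return a point of $Y$.

Run an algorithm with $q$ evaluations on the function $\|x\|_B$, independently of $Y$. With probability at least $1-(q+1)p$, neither its queries nor its output lie in $Y$. In that case the run on $f_Y$ with the same random choices is identical, and it fails. Thus $(q+1)p\ge1/2$. ∎

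**Theorem 6.2** Let $200\le R\le e^{n/2}$ and $\varepsilon\le R^{-2n}$. Then

$$\mathrm{comp}_{\rm box}+1\ge\frac12\binom n{\lfloor\ln(R/2)\rfloor},$$

$$\mathrm{comp}_{\rm ell}+1\ge\Big(1+\frac{R^2\ln R}{225\,n}\Big)^{\frac{n-1}2},\qquad\mathrm{comp}_{\rm conv}+1\ge\Big(1+\frac{R^2\ln^2R}{225\,n}\Big)^{\frac{n-1}2}.$$

**Proof:** We apply Lemma 6.1 to three examples. Each has $\varrho\le R^2/2$, so the condition on $\varepsilon$ holds.

**Example 1 (cuboids).** Let $B=[-1,1]^n$, $\varrho=4$ and $k=\lfloor\ln(R/2)\rfloor$. Obtain $Y$ from $B$ by adding 3 to a uniformly chosen set of $k$ coordinates. The possible sets $Y$ are disjoint, so $p=1/\binom nk$. The smallest cuboid around $B\cup Y$ has volume $(5/2)^k\nu(B)\le\frac R2\nu(B)$.

The other two examples share a construction. Let $B=B^n$ and $h=\omega_n/\omega_{n-1}$, so that $2/\sqrt n\le h\le\sqrt{2\pi/n}$. For a parameter $t\ge\sqrt R$, put

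$$d=th,\qquad\beta=t^{-1/(n-1)},\qquad\varrho=2d+1.$$

Choose a unit vector $u$ uniformly, and write $x=x_1u+x'$ with $x'\perp u$. The cylinder

$$Y=\{x:\ d\le x_1\le2d,\ |x'|\le\beta\}$$

lies in $\varrho B$ and has volume $\omega_n$.

If $x\in Y$, the angle between $x$ and $u$ is at most the acute angle $\theta$ with $\sin\theta=(1+d^2)^{-1/2}$. A spherical cap of angle $\theta\le\pi/2$ has normalized area at most $\frac12\sin^{n-1}\theta$. So we may take $p$ with

$$\frac1{2p}=(1+d^2)^{(n-1)/2}\ge(1+4t^2/n)^{(n-1)/2}.\tag{6.1}$$

The inequalities $\frac12\min\{1,y\}\le1-e^{-y}\le y$, at $y=\ln t/(n-1)$, give

$$\tfrac14\ln R\le n(1-\beta)\le t.\tag{6.2}$$

**Example 2 (ellipsoids).** Take $t=R\sqrt{\ln R}/30\ge\sqrt R$ and $\alpha=(1-\beta)/(4d^2)$. By (6.2), $\alpha\le1$. So the ellipsoid $K=\{|x'|^2+\alpha x_1^2\le1\}$ contains both $B$ and $Y$. Again by (6.2),

$$\frac{\nu(K)}{\omega_n}=\alpha^{-1/2}\le\frac{4\sqrt{2\pi}\,t}{\sqrt{\ln R}}\le\frac R2.$$

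**Example 3 (convex bodies).** Take $t=R\ln R/30\ge\sqrt R$, $K=\operatorname{conv}(B\cup Y)$ and $\alpha=(1-\beta)/(2d)$. By (6.2), $\alpha\le1/(4\sqrt n)$.

Since $K\subset B+[0,2d]u$, the part of $K$ with $x_1\le0$ is a half ball. The cone $\{|x'|+\alpha x_1\le\sqrt{1+\alpha^2}\}$ contains $B$ and $Y$, and hence the rest of $K$. Therefore

$$\frac{\nu(K)}{\omega_n}\le\frac12+\frac{(1+\alpha^2)^{n/2}}{n\alpha h}\le\frac12+e^{1/32}\,\frac{8t}{\ln R}\le\frac R2.$$

Inserting the two values of $t$ in (6.1) completes the proof. ∎

**Proof of Theorem 1.2:** Take $\delta=\eta=1/2$. Here $J=3n^2$ and $\varepsilon\le R^{-2n}$.

Assertion 1) follows from Theorems 3.2 and 6.2. For the lower bound use $\binom nk\ge(n/k)^k$ with $k\le n/2$. For the upper bound use $\ln(nR)\le C\ln R\,\ln(2+n/\ln R)$.

The same two theorems give the formula in 2), and its two consequences follow because $\ln(1+x)\asymp x$ on $[0,1]$. They also give the last formula in 3), since $1+\ln R/\sqrt n\le2$ for $R\le e^{\sqrt n}$.

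If $R=o(\sqrt n/\ln n)$, then $\Lambda=O(\ln n)$ and $R\Lambda=o(\sqrt n)$. So the second term of the minimum in (5.1) is $o(n)$. If $R$ is bounded, the first term is $O(n^{2/3}\ln n)$.

If $R$ is not $o(\sqrt n/\ln n)$, then $R^2\ln^2R/n$ stays above a positive constant along a subsequence. On that subsequence the lower bound of Theorem 6.2 is exponential. ∎

## 7 Further discussions and conclusions

The existence of a good sampling region at every level does not by itself make that region easy to find. The cost becomes exponential exactly when $\ln R$ is of order $n$ for cuboids, when $R$ is of order $\sqrt{n/\ln n}$ for ellipsoids, and when $R$ is of order $\sqrt n/\ln n$ for convex bodies.

This bears on the two suggestions in [3]. A full covariance matrix, properly enlarged, gives a method of polynomial cost when the ell-ratio is bounded. Normal kernels centered at the current points give subexponential cost whenever the conv-ratio is $o(\sqrt n/\ln n)$. Above that threshold no choice of kernels can avoid exponential cost, although the hard functions are Lipschitz and are minima of only two convex functions.

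Our theorems concern Algorithms ER and MK, which use median levels. They do not prove convergence of the unmodified implementations in [1, 2, 3]. We have not optimized the polynomial factors, and we make no claim about practical efficiency. A function with two distant global minimizers usually has infinite ratio and is not covered.

Below the threshold, the exact order of $\ln\mathrm{comp}_{\rm conv}$ remains open. In particular, we do not know whether polynomially many evaluations suffice for every fixed conv-ratio.
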